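# Exact Tracking of Set Functions and Time-Varying Pareto Solutions over Strongly Connected Switching Digraphs via Fixed-Time Max-Consensus

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which functions of time-varying inputs can be tracked without error by anonymous continuous-time agents that do not know who hears them. The directed graph may switch arbitrarily, provided that it is strongly connected at almost every time. The inputs lie in a compact convex set, and bounds on their speed and on the network size are known. A function is shown to be trackable if and only if it is Lipschitz and depends only on the set of inputs. Every such function can be tracked within a prescribed time from any initial state. The weighted-sum and Tchebycheff solutions of a multi-objective problem both fail this test. Nevertheless, for strongly convex objectives with Lipschitz Hessians and bounded drift on a compact convex decision set, a gradient-only algorithm tracks a Pareto solution exactly. Local preference parameters can select any point of the Pareto set.**

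***Index Terms*—Anonymous networks, directed graphs, dynamic consensus, fixed-time convergence, multi-objective optimisation.**

## I. Introduction

Networked agents often have to agree on one decision while their objectives conflict and drift. Algorithms designed for static problems generally lag behind a moving solution (Kia et al., 2019; Yuan et al., 2020). Discontinuous feedback can remove the lag. On undirected graphs, signum coupling tracks an average exactly (Chen et al., 2012), and this has been used in time-varying optimisation (Rahili and Ren, 2017).

Li and Ding (2020) applied the idea to multi-objective optimisation problems (MOPs) over switching graphs. Their agents estimate averaged gradients, Hessians and time derivatives in a fixed time, and then converge to the minimiser of a weighted sum. The estimators need symmetric links and a special initialisation. Directed graphs are left there as future work.

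Methods for switching digraphs usually need extra information. Push-sum uses out-degrees (Nedić and Olshevsky, 2015). The recent method of Liang et al. (2026) avoids them, but uses distinct agent indices and treats static objectives. With neither resource, the computable functions of *constant* inputs are those of the set of input values, so averages are excluded (Hendrickx and Tsitsiklis, 2015; Charron-Bost and Lambein-Monette, 2024).

For constant inputs, the positive half of that statement follows by flooding. For moving inputs, even the maximum is difficult. An agent whose input falls cannot tell whether another agent still holds the old maximum. Static max-consensus (Cortés, 2008) therefore keeps obsolete values. A constant leak removes them, but leaves an error (Deplano et al., 2023). Signum coupling on digraphs admits solutions in which all agents drift together (Wei et al., 2017). To the best of our knowledge, no earlier anonymous algorithm tracks a moving maximum, or a common Pareto solution, exactly over such networks.

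The main contributions are the following. They assume strong connectivity at almost every time and known bounds on the network size and on the range and speed of the data.

1) An explicit algorithm tracks the maximum exactly after a prescribed time. For at most $N$ agents it uses $2N$ states per agent and gains of order $N^2$ (Theorem 1).

2) The trackable functions are characterised as the Lipschitz functions of the input set (Theorem 2). For undirected graphs with a designed initial state, they are the Lipschitz functions of the empirical distribution (Corollary 1).

3) For smooth strongly convex objectives with Lipschitz Hessians, a Pareto selection is constructed and tracked exactly from gradient values alone. It covers the whole Pareto set as the preferences vary (Theorem 3).

Section II states the problem. Section III develops the algorithms and proofs. Section IV gives analytical examples, and Section V concludes.

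Notation: $\|\cdot\|$ is the Euclidean or induced norm, and $s_+=\max\{s,0\}$. The projection onto a convex set $X$ is $\Pi_X$, and $\mathrm{sat}$ is the componentwise projection onto $[0,1]$. Let $H(s)=1$ for $s>0$ and $H(s)=0$ otherwise. Let $\kappa(s)=1+(s-\mathrm{sat}\,s)^2$.

## II. Problem Formulation

### A. Graph Theory

The agent set $\mathcal V$ has at most $N$ elements, and only the bound $N$ is known. The edge set $\mathcal E(t)\subseteq\mathcal V\times\mathcal V$ is measurable in $t$. No dwell time is imposed. Agent $i$ receives the states of the agents in $\mathcal N_i(t)=\{j:(j,i)\in\mathcal E(t)\}$, without sender labels. Self-loops may be present or absent.

*Assumption 1:* The graph $(\mathcal V,\mathcal E(t))$ is strongly connected for almost every $t$.

### B. Problem Formulation

Agent $i$ has a private objective $f_i$, and the network considers

$$\min_{x\in X}\ \{f_i(x,t):i\in\mathcal V\}. \tag{1}$$

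The set $X$ is known, compact and convex. After scaling, $X\subseteq[0,1]^n$.

*Definition 1:* A point $x\in X$ is a Pareto solution at time $t$ if no point of $X$ lowers one objective without raising another.

*Assumption 2:* On $[0,2]^n$, each $f_i(\cdot,t)$ is twice continuously differentiable, with

$$\mu I\preceq\nabla^2f_i\preceq LI,\qquad \|\nabla f_i\|\le B.$$

The Hessian is $L'$-Lipschitz in $x$, and the gradient is $v$-Lipschitz in $t$. The constants $\mu,L,B,v>0$ and $L'\ge0$ are known.

*Lemma 1 (Miettinen, 1999):* Under Assumption 2, a point is a Pareto solution if and only if it minimises $\sum_i\omega_if_i(\cdot,t)$ over $X$ for some weights $\omega_i\ge0$ with $\sum_i\omega_i=1$.

We approach (1) through a general tracking problem. Agent $i$ measures a $v$-Lipschitz input $u_i(t)$ in a compact convex set $U\subset\mathbb R^m$. A *rule* $S$ assigns a point of $\mathbb R^n$ to each profile $\mathbf u\in U^k$, $1\le k\le N$. The distance between two profiles of equal length is $\max_i\|u_i-u_i'\|$. We write $K(\mathbf u)$ for the set of values in $\mathbf u$, with multiplicities ignored.

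A *protocol* is a finite-dimensional system

$$\dot w_i=F\big(w_i,\ u_i(t),\ \{\!\{w_j:j\in\mathcal N_i(t)\}\!\}\big), \tag{2}$$

where double braces denote a multiset. The map $F$ is Borel, bounded on bounded sets, and the same for all agents. The decision $x_i$ consists of $n$ components of $w_i$.

Solutions are taken in the sense of Krasovskii: the network velocity lies in the convex hull of the limits of the right-hand side at nearby states. Such solutions exist locally and include all Filippov solutions (Filippov, 1988).

*Definition 2:* A protocol *tracks $S$ in time $T$* if, for every network satisfying Assumption 1, all admissible inputs and all initial states, every maximal solution is global and

$$x_i(t)=S(\mathbf u(t))\qquad\text{for all } i\in\mathcal V,\ t\ge T.$$

It *weakly tracks* $S$ if this holds on fixed strongly connected graphs from one common initial state chosen by the designer, with $T$ allowed to depend on the solution.

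*Remark 1:* Our algorithms use continuous functions and step functions of continuous arguments. Every solution therefore satisfies their equations with $H(0)$ read as some number in $[0,1]$, and $\mathrm{sign}(0)$ as some number in $[-1,1]$. The convergence proofs for directed graphs use only this property, so they remain valid when blocks are interconnected.

Two elementary facts are used repeatedly. First, two Lipschitz functions have equal derivatives almost everywhere on the set where they coincide. Second, if $V$ is Lipschitz, $V(t_0)\le c$ with $c\ge 0$, and $\dot V\le-\lambda<0$ almost everywhere on $\{V>0\}$, then $V\le0$ from time $t_0+c/\lambda$ on.

## III. Algorithm Development and Convergence Analysis

We first track the maximum, then reduce every trackable rule to finitely many maxima, and finally return to problem (1).

### A. Fixed-Time Tracking of the Maximum

Let $u_i(t)\in[0,1]$ and $M(t)=\max_iu_i(t)$. Agent $i$ runs $N$ stages. With $y_i^0=u_i$, stage $k=1,\dots,N$ is

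$$\dot y_i^k=a\,\kappa(y_i^k)\big[-1+2H(u_i-y_i^k)+4NH(p_i^k-y_i^k)\big] \tag{3a}$$

$$\dot z_i^k=a\,\kappa(z_i^k)\big[1-2H(z_i^k-b_i^k)-4NH(z_i^k-q_i^k)\big] \tag{3b}$$

where

$$\begin{aligned}
b_i^k&=\mathrm{sat}(2y_i^{k-1}-u_i),\\
p_i^k&=\min\Big\{1,\ \max_{j\in\mathcal N_i\cup\{i\}}\big(y_j^k-\varepsilon|y_j^k-z_j^k|\big)\Big\},\\
q_i^k&=\max\Big\{0,\ \min_{j\in\mathcal N_i\cup\{i\}}\big(z_j^k+\varepsilon|y_j^k-z_j^k|\big)\Big\}.
\end{aligned}$$

The output is $y_i^N$, and the parameters are

$$\varepsilon=\frac1{20N^2},\qquad a=(4N+2)\max\{v,1/T\}. \tag{4}$$

*Remark 2:* The simpler law $\dot y_i=-a+AH(\max\{u_i,\max_{j\in\mathcal N_i}y_j\}-y_i)$ with a large gain $A$ fails. On a directed ring of three agents with constant inputs and $A>3a$, all estimates can rise together for ever at rate $A/3-a$.

In (3), each stage maintains an interval containing $M$ and discounts relayed values in proportion to its width. An obsolete maximum forces a positive width and is removed. The discount also causes an error. The next stage uses the improved estimate to stop at least one more agent from widening the interval. After $N$ stages the width, and hence the error, is zero.

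Outside $[0,1]$, the distance $r$ from any state of (3) to $[0,1]$ satisfies $\dot r\le-a(1+r^2)$. Solutions are thus global, and all states stay in $[0,1]$ after time $\pi/(2a)<2/a$. The next lemma treats one stage, with the superscript omitted.

*Lemma 2:* Let Assumption 1 hold. Suppose that, for $t\ge t_0$, all states lie in $[0,1]$ and

$$M-D\le b_i\le2M-u_i\qquad\text{for all } i, \tag{5}$$

where $D(t)\ge0$ is $2Nv$-Lipschitz. Then, for $t\ge t_0+4/a$,

$$\max\{u_i,\ M-D/2\}\le y_i\le M. \tag{6}$$

*Proof:* Put $Y=\max_iy_i$, $Z=\min_iz_i$ and $W=\max_i|y_i-z_i|$. By (4), $3v\le(2N+1)v\le a/2$.

**Step 1: the interval contains $M$.** If $y_i<u_i$, then $\dot y_i\ge a$. If $z_i>2M-u_i$, then $z_i>b_i$ and $\dot z_i\le-a$. Each violation is at most 1 and decreases at rate at least $a/2$. Hence $y_i\ge u_i$ and $z_i\le2M-u_i$ after $t_0+2/a$. Applying these to an agent with $u_i=M$ gives

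$$Z\le M\le Y. \tag{7}$$

**Step 2: the agents nearly agree on its ends.** We claim that $\dot Y\le a$ almost everywhere. If some agent has $y_j=z_j=Y$, then $\dot Y=\dot z_j\le a$. Otherwise $p_i<Y$ for every $i$, and (3a) gives the claim.

Let $e_i=Y-y_i$, $\delta=\varepsilon W$, and

$$\Phi=\sum_i(e_i-N\delta)_+-N^2\delta .$$

We have $\dot e_i\le2a$ and $|\dot\delta|\le2\varepsilon(4N+1)a\le10N\varepsilon a$.

Suppose that $\Phi>0$. Then some agent has $e_i>2N\delta$. Take a simple directed path to it from an agent with zero error. After the last vertex with error at most $N\delta$, the error increases by more than $N\delta$ over fewer than $N$ edges. Thus some edge $(j,i)$ has $e_i>N\delta$ and $e_i-e_j>\delta$.

For this agent, $p_i\ge y_j-\delta>y_i$, so $\dot e_i\le2a-4Na$. Therefore

$$\dot\Phi\le2Na-4Na+2N^2|\dot\delta|\le-Na .$$

Since $\Phi\le N$, we have $\Phi\le0$ after $t_0+1/a$. This gives $Y-y_i\le2N^2\delta=W/10$. The symmetric argument gives $z_i-Z\le W/10$. With (7), we get $W\le Y-Z+W/5$. Consequently, after $t_0+2/a$,

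$$Y-y_i\le\frac{Y-Z}8,\qquad z_i-Z\le\frac{Y-Z}8. \tag{8}$$

**Step 3: the interval shrinks.** If $Y>Z$, then (8) shows that $y_j>z_j$ for every agent attaining $Y$ or $Z$. Hence $p_i<Y$ and $q_i>Z$ for all $i$.

By (7), this applies whenever $Y>M$, and then $\dot Y=-a$. It also applies whenever $Z<M-D$, and then (5) gives $\dot Z=a$. Thus $Y-M$ and $M-D-Z$, both at most 1, decrease at rate at least $a/2$ while positive. After a further time $2/a$, we have $Y=M$ and $Y-Z\le D$. Now (8) and Step 1 give (6). ■

*Theorem 1:* For $v$-Lipschitz inputs in $[0,1]$ and at most $N$ agents under Assumption 1, algorithm (3)–(4) tracks the maximum in time $T$.

*Proof:* Define the gaps $\gamma_i=M-u_i$, and set

$$D_1=\max_i\gamma_i,\qquad D_{k+1}=\max_i\min\{\gamma_i,\ D_k-\gamma_i\}. \tag{9}$$

One gap is zero, so $D_k\ge0$. By induction, $D_k$ is $2kv$-Lipschitz.

Stage 1 has $b_i^1=u_i$ and satisfies (5) with $D_1$. Once stage $k$ satisfies (6) with $D_k$, we have $0\le2y_i^k-u_i\le2M-u_i$ and

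$$M-(2y_i^k-u_i)=2(M-y_i^k)-\gamma_i\le\min\{\gamma_i,D_k-\gamma_i\}\le D_{k+1}.$$

Saturation preserves these bounds, so stage $k+1$ satisfies (5) with $D_{k+1}$. By Lemma 2, stage $N$ satisfies (6) with $D_N$ after time $(4N+2)/a\le T$.

It remains to show that $D_N=0$. If $D_{k+1}>0$, then some gap lies in $[D_{k+1},D_k)$. Hence $D_N>0$ would give gaps in $N-1$ disjoint intervals, in addition to the gaps $0$ and $D_1$. That requires $N+1$ agents. ■

### B. Characterisation of the Trackable Rules

Each agent can feed (3) with any function of its own input and of maxima already computed, provided that the resulting signal is Lipschitz. We show that such maxima determine the whole input set.

Listing the distinct values directly does not work, because the second largest value jumps when two inputs separate. Euclidean embeddings of finite sets were studied by Kovalev (2015). Here the embedding must also be computable through maxima.

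*Lemma 3:* There are $J\le mN^3$ functions $\phi_k(u,K)\in[0,1]$, defined for $u\in K\subseteq U$ with $|K|\le N$, with the following properties. Write $c_k(K)=\max_{u\in K}\phi_k(u,K)$.

1. The value $\phi_k(u,K)$ is determined by $u$ and $c_1(K),\dots,c_{k-1}(K)$.
2. The map $\mathbf u\mapsto\phi_k(u_1,K(\mathbf u))$ is Lipschitz on $U^N$.
3. The vector $c(K)$ determines $K$.
4. Together with $c(K)$, the averages of $\phi_k(u_i,K)$ over the agents determine the empirical distribution of the inputs.

*Proof:* We construct bounded nonnegative functions, which can then be rescaled. First let $U=[1,2]$.

**Folding.** The first $N$ functions are $g_1,\dots,g_N$, where

$$g_1=u,\qquad c_k=\max_Kg_k,\qquad g_{k+1}=\min\{g_k,\ c_k-g_k\}.$$

They satisfy properties 1 and 2. Each fold keeps zero at zero and sends the largest value to zero, so $g_{N+1}=0$ on $K$. Since $g_k$ equals $g_{k+1}$ or $c_k-g_{k+1}$, every input is a combination of $c_1,\dots,c_N$ with coefficients in $\{-1,0,1\}$. Every difference of two inputs is therefore $e^T\bar c$, where $\bar c=(c_1,\dots,c_N)^T\ne0$ and $e\in\mathcal I=\{-2,\dots,2\}^N$.

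**Scales.** For $r=1,\dots,N$, define the Lipschitz functions

$$\sigma_r=\min_{\substack{e_1,\dots,e_r\in\mathcal I\\ \text{linearly independent}}}\ \max_l|e_l^T\bar c|,\qquad
\chi_r=\min_{e\in\mathcal I}\Big|\,|e^T\bar c|-\frac{\sigma_r}2\Big| .$$

Let $r^*-1$ be the dimension of the span of $\{e\in\mathcal I:e^T\bar c=0\}$. Then $r^*\le N$. Any $r^*$ independent vectors of $\mathcal I$ include one with $e^T\bar c\neq0$. Conversely, any such vector extends a basis of that span. Thus $\sigma_{r^*}$ is the smallest nonzero value of $|e^T\bar c|$. It follows that $\chi_{r^*}>0$ and that distinct inputs differ by at least $\sigma_{r^*}$.

**Listing.** For each $r$, put $\beta_1=c_1$. Let $\beta_{k+1}$ be the largest input below $\beta_k-\sigma_r/2$, or zero if there is none. For $k=1,\dots,N-1$, append the function

$$\chi_r\,u\,H(\beta_k-\sigma_r/2-u). \tag{10}$$

Its maximum over $K$ is $\chi_r\beta_{k+1}$. If $\chi_r>0$, earlier maxima determine $\beta_k$. If $\chi_r=0$, the function vanishes. This proves property 1.

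For property 2, consider a segment of profiles. Suppose that $\chi_r>0$ along it. Then no difference of inputs equals $\sigma_r/2$. By induction on $k$, each $\beta_k$ is identically zero or the maximum of a fixed set of coordinates, and the step factor in (10) is constant. So (10) equals $0$ or $\chi_ru$ along the whole segment.

If instead $\chi_r$ vanishes somewhere on the segment, then (10) lies between $0$ and $2\chi_r$. Its values at both ends are then at most a fixed multiple of the segment's length. Both cases give a uniform Lipschitz bound.

For $r=r^*$, the nonzero $\beta_k$ list $K$, which proves property 3. If $\pi_l$ is the frequency of $\beta_l$, the average of (10) is $\chi_{r^*}\sum_{l>k}\pi_l\beta_l$. Differences of these averages, together with $\sum_l\pi_l=1$, give property 4. In total, $N^2$ functions have been used.

**Vector inputs.** We use the classical method of projections (Heppes, 1956). Apply the scalar construction to the projections of $u$ on $(1,s,\dots,s^{m-1})$, rescaled into $[1,2]$, for $s=1,\dots,(m-1)N+1$. Two distinct points have the same projection for at most $m-1$ values of $s$. So any point is separated from any $N$ other points by one projection. The projected sets therefore determine $K$, and the projected distributions determine the frequency of each point of $K$. ■

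*Theorem 2:* For a rule $S$ on profiles of at most $N$ inputs from $U$, the following are equivalent.

(a) Some protocol weakly tracks $S$.

(b) The value $S(\mathbf u)$ depends only on $K(\mathbf u)$, and $S$ is Lipschitz on $U^N$.

(c) For every $T>0$, some protocol with at most $2mN^4+n$ states per agent tracks $S$ in time $T$.

*Proof:* Clearly (c) implies (a).

**(a) implies (b).** Set dependence follows from the lifting argument of Boldi and Vigna (2002) and Hendrickx and Tsitsiklis (2015). Fix a constant profile with $r$ distinct values. The base network has one agent for each value and all edges, including loops.

In the full network, arrange the agents sharing a value in a directed cycle, using a loop for a single agent. Let every agent also hear one member of each other class. This graph is strongly connected, and each agent hears exactly one member of every class.

Copying each base state to its class is a linear map that commutes with the right-hand sides. It therefore takes Krasovskii solutions to Krasovskii solutions. The two networks have solutions with equal decisions, so the two values of $S$ agree.

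Next suppose that $S$ is not Lipschitz on $U^N$. There are pairs $\mathbf u^k,\tilde{\mathbf u}^k$ whose difference quotients tend to infinity. By bisection, we may assume that the $k$th pair is at distance at most $2^{-k}$. By compactness, we may pass to a subsequence along which the polygonal path $\mathbf u^1,\tilde{\mathbf u}^1,\mathbf u^2,\tilde{\mathbf u}^2,\dots$ has finite length.

Let the inputs traverse this path, including its limit point, back and forth at speed $v$. Then $S(\mathbf u(t))$ is not Lipschitz on any full period. Every global solution of (2) is Lipschitz on bounded intervals, which contradicts (a).

**(b) implies (c).** Rescale $S$ to take values in $[0,1]^n$. Shorter profiles can be padded with repeated entries, so it suffices to consider $U^N$.

A continuous function on a compact set that is constant on the fibres of a continuous map factors continuously through that map. Lemma 3 and the Tietze extension theorem thus give continuous functions $\psi_k$ and $\Psi$, with values in $[0,1]$ and $[0,1]^n$, such that

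$$\phi_k(u,K)=\psi_k(u,c_1,\dots,c_{k-1}),\qquad S=\Psi(c).$$

Agent $i$ runs $J$ copies of (3). Copy $k$ has output $\hat c_{ik}$ and input $\psi_k(u_i,\hat c_{i1},\dots,\hat c_{i,k-1})$. The decision obeys, componentwise,

$$\dot x_i=\alpha\,\kappa(x_i)\,\mathrm{sign}\big(\Psi(\hat c_i)-x_i\big). \tag{11}$$

Every state moves towards $[0,1]$ when outside it, so solutions are global.

Once the first $k-1$ copies are exact, the input of copy $k$ is $\phi_k(u_i,K)$. By property 2, its speed has a bound known in advance. Theorem 1, which allows any initial state, makes copy $k$ exact within a further time $T/(2J)$. Thus $\Psi(\hat c_i)=S(\mathbf u(t))$ after $T/2$. This signal has a known Lipschitz constant, so (11) reaches it by time $T$ for large enough $\alpha$. ■

*Remark 3:* The Lipschitz condition arises because the decision is a state with finite speed. If a continuous read-out $\Psi(\hat c_i)$ is accepted instead, the same $J$ copies deliver every continuous function of the input set.

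The construction also settles the undirected model.

*Corollary 1:* Restrict Definition 2 to undirected graphs and to a common initial state chosen by the designer. Then $S$ can be tracked in any prescribed time if and only if it depends only on the empirical distribution and is Lipschitz on each $U^k$. These conditions are also necessary for weak tracking.

*Proof:* The Lipschitz condition is necessary by the argument above. Relabelling the agents shows that $S$ is symmetric. Up to order, any profile consists of copies of the shortest profile $(u_1,\dots,u_r)$ with the same distribution.

For $r\ge2$, place this profile on a path with loops at both ends. Its solutions lift to the longer path $u_1,\dots,u_r,u_r,\dots,u_1,u_1,\dots$ with loops at both ends. For $r=1$, all such paths with at least two agents share a synchronous solution, and one agent with a loop lifts to two agents joined by an edge. Hence $S$ depends only on the distribution.

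For sufficiency, attach the averaging filter of Chen et al. (2012) to each input $r_i\in[0,1]$ of the $J$ copies:

$$\dot\varrho_i=\gamma\sum_{j\in\mathcal N_i}\mathrm{sign}(s_j-s_i),\qquad s_i=\varrho_i+r_i,\qquad\varrho_i(0)=0 .$$

The edge terms are antisymmetric along every solution, so $\sum_i\varrho_i=0$. For a zero-sum vector $e$, connectivity gives $\sum_{\rm edges}|e_i-e_j|\ge\|e\|/\sqrt N$. Therefore

$$\frac{d}{dt}\frac{\|\varrho\|^2}2\le-\gamma\Big(\frac{\|\varrho\|}{\sqrt N}-N^2\Big),$$

and $\|\varrho\|\le N^{5/2}$ for every $\gamma$.

After $T/2$, the $r_i$ are $v'$-Lipschitz for a known $v'$. The norm of the deviation of $s$ from the average of $r$ then decreases at rate at least $\gamma/\sqrt N-\sqrt Nv'$ while positive. For large $\gamma$, all averages are exact by $3T/4$. By property 4 and the same factorisation, $S$ is a continuous function of the maxima and averages. Equation (11) completes the proof. ■

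### C. Pareto Solution Tracking

Theorem 2 excludes the minimiser of the sum of the objectives, since it changes when an objective is duplicated. We need a convex combination of gradients that ignores duplicates, is Lipschitz in the data, and is strongly monotone in $x$.

The Steiner point of a convex set (Przesławski and Yost, 1989) has the first two properties. To obtain the third, we let approximate Hessians decide almost all of the selection.

Set

$$\rho=\min\Big\{1,\frac{\mu}{16n^2L'}\Big\},\qquad\lambda=\frac{\mu}{4n^2N^2B},$$

with $\rho=1$ if $L'=0$. Fix a finite set $X_\rho\subseteq X$ such that every point of $X$ is within $\rho$ of it in the maximum norm. For each $\hat x\in X_\rho$, agent $i$ forms the matrix whose $l$th column is

$$\big[\nabla f_i(\hat x+\rho\mathbf e_l,t)-\nabla f_i(\hat x,t)\big]/\rho,$$

where $\mathbf e_l$ is the $l$th unit vector. Let $Q_i(t)\in[-L,L]^\nu$ collect the entries, so that $\nu=n^2|X_\rho|$.

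If $\|x-\hat x\|_\infty\le\rho$, this matrix is within $2nL'\rho$ of $\nabla^2f_i(x,t)$. Hence, on $X$,

$$\|\nabla^2f_i-\nabla^2f_j\|\le4nL'\rho+n\|Q_i-Q_j\|_\infty. \tag{12}$$

Each agent also chooses a $v$-Lipschitz preference $\theta_i(t)\in[0,1]$. Let $C=\nu L+\lambda B$. Given triples $(\theta_j,Q_j,g_j)$ with $\|g_j\|\le B$, define the scores

$$R_j(\xi,\eta)=3C\theta_j+\xi^TQ_j+\lambda\eta^Tg_j .$$

Take $\xi$ uniform on $[-1,1]^\nu$ and, independently, $\eta$ uniform on the unit ball of $\mathbb R^n$. Let $j^*$ maximise the score. Almost surely, all maximisers have the same $g_j$. The divergence theorem gives

$$\Gamma:=\mathbb E[g_{j^*}]=\frac n\lambda\,\mathbb E\Big[\hat\eta\max_jR_j(\xi,\hat\eta)\Big], \tag{13}$$

where $\hat\eta$ is uniform on the unit sphere. Thus $\Gamma$ is a deterministic Lipschitz function of the set of triples, and Theorem 2 applies to it. Write $G(x,t)$ for its value when $g_j=\nabla f_j(x,t)$.

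Let $\tau=\mu/(8L^2)$ and $\ell=\lceil16(L/\mu)^2\ln(4n)\rceil$. The algorithm for agent $i$ has three parts.

1. Run $n$ copies of (3) on the components of $\mathrm{sat}(x_i)$. Call the output $\bar x_i$, and set $\zeta_i^0=\Pi_X(\bar x_i)$.
2. For $l=1,\dots,\ell$, run the protocol of Theorem 2 for $\Gamma$ with input $(\theta_i,Q_i,\nabla f_i(\zeta_i^{l-1},t))$. Call the output $G_i^l$, and set $\zeta_i^l=\Pi_X(\zeta_i^{l-1}-\tau G_i^l)$.
3. Update the decision componentwise by

$$\dot x_i=\alpha\,\kappa(x_i)\,\mathrm{sign}(\zeta_i^\ell-x_i). \tag{14}$$

*Lemma 4:* Under Assumption 2, $G(\cdot,t)$ is $\mu/2$-strongly monotone and $2L$-Lipschitz on $X$.

*Proof:* Omit $t$, and let $x_s=x+s(x'-x)$. Differentiating the maximum in (13) along this segment gives

$$G(x')-G(x)=\int_0^1n\,\mathbb E\big[\hat\eta\hat\eta^T\nabla^2f_{j^*}(x_s)\big]\,ds\ (x'-x), \tag{15}$$

where $j^*$ is now the first maximiser at $(x_s,\xi,\hat\eta)$.

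Let $i^*$ be the first maximiser of $3C\theta_i+\xi^TQ_i$. It is independent of $\hat\eta$, and $n\mathbb E[\hat\eta\hat\eta^T]=I$. Replacing $j^*$ by $i^*$ in (15) therefore gives a symmetric matrix between $\mu I$ and $LI$. We bound the effect of this replacement.

If $i^*=i$ and $j^*=j$, then

$$0\le3C(\theta_i-\theta_j)+\xi^T(Q_i-Q_j)\le2\lambda B .$$

For $Q_i\ne Q_j$, the density of $\xi^T(Q_i-Q_j)$ is at most $1/(2\|Q_i-Q_j\|_\infty)$. The event thus has probability at most $\lambda B/\|Q_i-Q_j\|_\infty$. Summing over pairs gives

$$\mathbb E\|Q_{i^*}-Q_{j^*}\|_\infty\le N^2\lambda B.$$

By (12), the replacement changes the matrix in (15) by at most $4n^2L'\rho+n^2N^2\lambda B\le\mu/2$ in norm. Both claims follow. ■

By Lemma 4, the map $x\mapsto\Pi_X(x-\tau G(x,t))$ contracts $X$ by the factor $(1-\mu^2/(16L^2))^{1/2}$. Denote its fixed point by $x^*(t)$. It depends only on the current set of pairs $(f_i,\theta_i)$.

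*Theorem 3:* Let Assumptions 1 and 2 hold for at most $N$ agents with $v$-Lipschitz preferences in $[0,1]$.

(a) The point $x^*(t)$ is a Pareto solution of (1) at every $t$.

(b) At any given time, every Pareto solution equals $x^*$ for some choice of preferences.

(c) For every $T>0$, there are gains depending only on $N,X,\mu,L,L',B,v,T$ such that every solution of the algorithm, from any initial state, satisfies $x_i(t)=x^*(t)$ for all $i$ and $t\ge T$.

*Proof:* (a) By (13), $G(x^*,t)=\sum_j\omega_j\nabla f_j(x^*,t)$ for some probability vector $\omega$. The fixed-point equation says that $x^*$ minimises this weighted sum over $X$. Lemma 1 applies.

(b) Let $x^\circ$ be a Pareto solution with weights $\omega$ from Lemma 1. Merge agents with the same pair $(Q_j,\nabla f_j(x^\circ))$, adding their weights. Set aside groups of zero weight. Following the argument for power diagrams (Aurenhammer et al., 1998), consider on the remaining groups the convex function

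$$P(o)=\mathbb E\max_j\big\{o_j+\xi^TQ_j+\lambda\eta^T\nabla f_j(x^\circ)\big\}-\sum_j\omega_jo_j .$$

It is unchanged by a common shift of the offsets $o_j$. It is also at least $(\min_j\omega_j)(\max_jo_j-\min_jo_j)-C$, so it attains its minimum. Ties have probability zero, so $P$ is differentiable. At a minimiser, group $j$ wins with probability $\omega_j>0$.

The random part of each score is at most $C$ in magnitude, so the offsets differ by at most $2C$. Shift the largest to $3C$, and put $\theta_j=o_j/(3C)$. Give preference zero to the groups set aside, which then never win. Now $G(x^\circ)=\sum_j\omega_j\nabla f_j(x^\circ)$, so $x^\circ$ is the fixed point.

(c) The entries of $Q_i$ are $2v/\rho$-Lipschitz in time. By (13), $G$ is Lipschitz in $t$, uniformly on $X$. The contraction property then gives a known Lipschitz constant $v^*$ for $x^*$. Choose $\alpha=v^*+6/T$.

Every block receives inputs in its admissible range, so solutions are global. Since $\zeta_i^\ell\in X$, each $x_i$ enters $[0,1]^n$ by time $T/3$. Its components then have speed at most $\alpha$, whatever the other blocks do.

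The remaining gains can therefore be chosen in sequence. Theorem 1 makes $\bar x_i$ the componentwise maximum of the decisions. Thus $\zeta^0$ is common to all agents and has a known speed bound. If $\zeta^{l-1}$ has these properties, Theorem 2 gives $G_i^l=G(\zeta^{l-1},t)$, and $\zeta^l$ has them too. Choose the gains so that all blocks settle by $2T/3$.

Let $V=\max_i\|x_i-x^*\|_\infty\le1$. Then $\|\zeta^0-x^*\|\le\sqrt nV$, and the choice of $\ell$ gives $\|\zeta^\ell-x^*\|\le V/2$. If $V>0$, every component attaining $V$ moves towards $x^*$ at speed $\alpha$, by (14). Hence $\dot V\le-6/T$, and $V=0$ from time $T$ on. ■

*Remark 4:* Assumption 2 is stronger than the strict convexity stated by Li and Ding (2020). In return, no Hessians, time derivatives or symmetric links are needed, and the decision itself is exact after time $T$. The algorithm has $O(\ell\nu N^4)$ states per agent. For quadratic objectives $\nu=n^2$, but in general $\nu$ is exponential in $n$. No efficiency is claimed for evaluating $\psi_k$ and $\Psi$.

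### D. Pareto Solution Tracking with Disconnected Graphs

An averaging filter conserves a sum over the whole network. If the network splits during operation, the sums over its parts need not be correct. The algorithm above has no conserved quantity to maintain.

*Corollary 2:* Keep the hypotheses of Theorem 3 except Assumption 1. Suppose that, during $[t_0,t_1]$, a group of agents receives nothing from outside and is strongly connected at almost every time. Then, during $[t_0+T,t_1]$, its members hold a common decision that is a Pareto solution for both the group and the whole network.

*Proof:* Apply Theorem 3 to the group from time $t_0$. Extend the resulting weights by zero and use Lemma 1. ■

## IV. Examples

The following examples are analytical.

### A. The Cascade on Four Inputs

For inputs $(1,0.99,0.8,0)$, recursion (9) gives

$$(D_1,D_2,D_3,D_4)=(1,\ 0.2,\ 0.01,\ 0).$$

Each stage removes one scale. If $0.99$ is replaced by a number arbitrarily close to 1, the gains and the settling time remain valid.

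### B. Rendezvous with Moving Targets

Let $f_i=\frac12\|x-u_i(t)\|^2$ with $u_i\in[-1,1]^n$. The Pareto set is the convex hull of the targets.

The equal-weight solution is the average. The scalar profiles $(0,0,1)$ and $(0,1,1)$ have the same set but different averages, so it cannot be tracked over digraphs when $N\ge3$.

The Tchebycheff solution minimises $\max_if_i$ and is the centre of the smallest enclosing ball. It is not Lipschitz for $n\ge2$ and $N\ge3$ (compare Bereg et al., 2006). Indeed, the points $(-1,0)$ and $(\cos\varphi,\pm\sin\varphi)$ have centre zero. For small $\varphi$, moving the lower point left by $2\sin^2\varphi$ puts it inside the disc with the other two as diameter. The centre then moves by $\sin(\varphi/2)$. By Corollary 1, this solution cannot be tracked even over undirected graphs.

The Steiner point, used for mobile facility location by Durocher and Kirkpatrick (2006), is trackable. On general convex bodies, no selection improves on the order $\sqrt n$ of its Lipschitz constant (Przesławski and Yost, 1989). The following finite version measures the cost of directed communication. On undirected graphs, the average achieves constant 1.

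*Proposition 1:* For these objectives, some Pareto rule that is trackable over digraphs has Lipschitz constant at most $\sqrt n$. If $N\ge2(2n+1)^n$, every such rule has Lipschitz constant at least $\sqrt n/9$.

*Proof:* The Steiner point lies in the convex hull and equals $\mathbb E[g\max_ig^Tu_i]$ for a standard Gaussian vector $g$. The Cauchy–Schwarz inequality gives the constant $\sqrt n$, and Theorem 2 applies.

For the lower bound, let

$$A_z=\{x\in[-1,1]^n:z^Tx\ge n/2\},\qquad z\in\{\pm1\}^n.$$

By a volume comparison, $A_z$ contains a $1/\sqrt n$-net $K_z$ with at most $(2n+1)^n$ points. Let $z^l$ be $z$ with its $l$th sign reversed. Moving a point of $A_z$ a fraction $4/(n+4)$ of the way to $z^l$ puts it in $A_{z^l}$. Hence $K_z$ and $K_{z^l}$ are the value sets of two profiles of length at most $N$ at distance at most $9/\sqrt n$.

By Theorem 2, a trackable Pareto rule is a set function, and $S(K_z)\in A_z$. Averaging over uniform $z$ gives

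$$\frac n2\le\mathbb E\,z^TS(K_z)=\frac12\sum_{l=1}^n\mathbb E\,z_l\big[S_l(K_z)-S_l(K_{z^l})\big].$$

So some pair has outputs at distance at least 1. ■

## V. Conclusion

Over strongly connected switching digraphs, with known bounds on the network size and the inputs, anonymous agents can track exactly the Lipschitz functions of their input set and no others. This excludes two standard scalarisations. Under Assumption 2, however, it excludes no Pareto solution: the whole Pareto set remains accessible, in a prescribed time and from any initial state.

The analysis assumes instantaneous, noise-free communication. It remains open whether exact tracking of the maximum needs a state dimension that grows with $N$, and whether the general Pareto algorithm can be made polynomial in $n$.
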